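\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\enc}[1]{\langle#1\rangle}
\spnewtheorem{protocol}{Protocol}{\bfseries}{\rmfamily}

\title{Trapdoored Matrices from Any Logspace Pseudorandom Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A trapdoored matrix looks uniformly random, yet whoever sampled it can multiply it by a vector in almost linear time. Such matrices let a weak client delegate linear algebra privately, at no extra cost to the server. To our knowledge, every construction over finite rings with a security reduction has so far relied on LPN or a structured variant of it.

We obtain them from a generic assumption. Given any polynomially secure pseudorandom function computable in logspace (for instance, in $\NC^1$), we construct $n\times n$ trapdoored matrices with multiplication cost $n^{1+\epsilon}$, for every $\epsilon>0$ and over every fixed finite commutative ring. Trapdoored matrices therefore follow from each of DDH, factoring, and Ring-LWE. The construction also has unconditional consequences. A natural proof of an $n^{1+\epsilon}$ lower bound for linear circuits over $\F_2$ yields a nonuniform natural proof of an \emph{exponential} lower bound for branching programs and formulas. An explicit $n^{1+\epsilon}$ lower bound yields an exponential lower bound of the same kind for $\mathsf{E}^{\NP}$.

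\keywords{Trapdoored Matrix, Delegation, Pseudorandom Function, Branching Program, Linear Circuit, Natural Proofs}
\end{abstract}

\section{Introduction}

A client who wants a server to multiply two private matrices can hide them under random masks. It must then remove the masks from the product, which is as expensive as the original task. Braverman and Newman \cite{BN} resolved this difficulty with \emph{trapdoored matrices}: pseudorandom matrices that come with a secret fast multiplication algorithm. Vaikuntanathan and Zamir \cite{VZ} independently introduced the same objects to speed up randomized algorithms and worst-case to average-case reductions.

The known security proofs all begin with Learning Parity with Noise (LPN). There is a good reason for this. LPN says that a low-rank matrix plus a sparse matrix is pseudorandom, and both summands are easy to multiply by. Other assumptions supply no such decomposition. A pseudorandom function (PRF) fills in a matrix from a short key, but it gives no evident way to apply that matrix without visiting all $n^2$ entries.

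The same gap appears in complexity theory. Superlinear lower bounds for linear circuits have been sought since the work of Valiant \cite{Val}, and Raz \cite{Raz} observed that trapdoored matrices are a barrier to proving them by natural proofs. The classical barrier of Razborov and Rudich \cite{RR} needs only a PRF in the relevant circuit class, while the barrier for linear circuits has needed a specific problem about codes.

We ask whether fast pseudorandom linear maps are a special feature of noisy linear algebra, or a consequence of ordinary pseudorandomness.

\subsection{Our Contributions}

We show that any PRF computable in logspace gives trapdoored matrices with multiplication cost $n^{1+\epsilon}$. This matches the polynomial-hardness bound previously obtained from LPN. The PRF needs no algebraic structure, and one Boolean assumption serves for all finite commutative rings. As a result, delegation with an almost-linear client and no server overhead follows from a generic symmetric-key assumption.

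The construction has two ingredients. An entry $(i,j)$ of the matrix of a linear circuit is a sum over the paths between input $j$ and output $i$. We would like one such path to run a branching program for the PRF on the pair $(i,j)$. However, each wire is shared by many pairs, so a path cannot store its own endpoints. The first ingredient is a network in which paths \emph{guess} the digits of their endpoints whenever the program needs them. The wires carry convex weights, so the path whose guesses are all correct is strictly the lightest, and its weight is proportional to $\|i-j\|^2$. Keeping only the paths of one fixed weight gives a fast matrix that is correct on one shell $\|i-j\|^2=h$ and zero outside that shell. Inside the shell it contains junk that depends on the key.

The second ingredient is that the junk need not be removed. We add one such matrix for every shell, with independent keys. The innermost shell has no junk, so it is pseudorandom. It then acts as a one-time pad for the junk of the next shell, and so on outward.

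The network itself uses no assumption. It also shows that an $n^{1+\epsilon}$ lower bound for linear circuits, whether natural or explicit, can be converted into an exponential lower bound for branching programs.

Our gain is in the assumption and not in speed. The overhead is too large for practical use, and it does not reach the $\tilde O(n)$ cost known from ring-LPN. We also do not obtain trapdoored matrices from arbitrary one-way functions.

\subsection{Related Work}

A weaker form of trapdoored matrices appears in \cite{Sot}. The recursive constructions of \cite{BN,VZ} have cost $n^{1+\epsilon}$ under LPN, and $n^{1+o(1)}$ under subexponential LPN. Benhamouda et al.\ \cite{BCH} reach $\tilde O(n)$ from ring-LPN with very low noise, and give heuristic candidates of linear size. Hhan and Lee \cite{HL} add fast inversion under ring-LPN. Candidates based on short random walks are studied in \cite{VZ,PSV,BJN}; their pseudorandomness is conjectured directly.

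PRFs in $\NC^1$ are known from DDH \cite{NR}, factoring \cite{NRR}, and Ring-LWE with superpolynomial modulus \cite{BPR}. Recent work gives them from versions of LWE, LPN and CDH \cite{DJK}. Any of these can be used in our construction.

Our use of convexity descends from Behrend \cite{Beh} and from Ruzsa and Szemer\'edi \cite{RS}. Alon, Moitra and Sudakov \cite{AMS} use Euclidean distance in a high-dimensional grid to split almost all pairs into large induced matchings. Graphs whose unique shortest paths advance one group of coordinates at a time are due to Hesse \cite{Hes}. Strassen \cite{Str} used quadratic weights to degenerate matrix multiplication to independent scalar products, and extracting a coefficient from a degeneration goes back to Bini \cite{Bin}. What we add is the use of such a network to reread the index of a matrix entry, and the masking argument that makes the resulting matrix pseudorandom in every entry. Our reduction between explicit construction problems is in the spirit of Korten \cite{Kor}.

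\section{Fast Pseudorandom Matrices}

Throughout, $R$ is a finite commutative ring with $1\neq0$. It may depend on $n$, provided that its elements have $\poly(n)$-bit representations and that arithmetic and uniform sampling are efficient. A \emph{step} is a ring operation, the sampling of a ring element, or an operation on an $O(\lg n)$-bit word. We write $[C]=\{0,\dots,C-1\}$.

Adversaries are nonuniform. A random object of length $N$ is \emph{pseudorandom} if every family of $\poly(N)$-size circuits distinguishes it from uniform with advantage $N^{-\omega(1)}$. A \emph{linear circuit} uses additions and multiplications by constants, and its size is the number of these operations.

\begin{definition}[Trapdoored-Matrix]
A Trapdoored-Matrix scheme with overhead $\Gamma$ samples, in $n\Gamma$ steps, a trapdoor that determines a pseudorandom matrix $M\in R^{n\times n}$. Given the trapdoor and any $x\in R^n$, both $Mx$ and $M^\top x$ can be computed in $n\Gamma$ steps.
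\end{definition}

A \emph{branching program} on $m$ bits is a directed acyclic graph with three distinct special nodes: a start node, an accepting sink and a rejecting sink. Every non-sink node is labeled by an input position and has two outgoing edges, labeled $0$ and $1$. The size of the program is its number of nodes. A De Morgan formula with $L$ leaves has a program of size $L+2$, so all of our lower bounds for programs also apply to formulas.

\begin{definition}[Generator]
An $s(m)$-generator is a randomized algorithm that, for all large $m$, runs in time $s(m)$ and outputs a branching program of size at most $s(m)$ on $m$ bits. The truth table of this program, a string of length $2^m$, must be pseudorandom.
\end{definition}

\section{One Construction and Three Consequences}

Our main result converts any generator into a Trapdoored-Matrix scheme.

\begin{theorem}\label{thm:main}
Suppose that there is an $s(m)$-generator with $s(m)\le 2^{m/5}$, and put $s=s(4\lceil\lg n\rceil)$. Then over any $R$, Protocol~\ref{prot:tdm} is a Trapdoored-Matrix scheme with overhead
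\[
\Gamma=2^{O(\sqrt{\lg n\cdot\lg s})}\cdot\lg|R| .
\]
Sampling the trapdoor takes only $\Gamma$ steps. Multiplication is performed by a linear circuit whose wiring does not depend on the trapdoor.
\end{theorem}

Section~\ref{sec:assumption} lists sources of generators. Two cases are worth stating separately.

\begin{corollary}\label{cor:prf}
Fix $R$. If a polynomially secure logspace PRF exists, then for every $\epsilon>0$ there are trapdoored matrices over $R$ with multiplication cost $O(n^{1+\epsilon})$. If the PRF is subexponentially secure, the cost is $n\cdot2^{O(\sqrt{\lg n\lg\lg n})}$.
\end{corollary}

The first consequence concerns the two delegation problems of \cite{BN}. In Matrix-Matrix the client wants $AB$ for private $A,B\in R^{n\times n}$. In Matrix-Vectors it wants $Av_1,Av_2,\dots$ for a private $A$ and a private online stream of vectors.

\begin{corollary}\label{cor:delegation}
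Fix $R$ and $\epsilon>0$, and assume a polynomially secure logspace PRF. There are delegation protocols with the following costs.
\begin{itemize}
\item Matrix-Matrix takes one round and $O(n^{2+\epsilon})$ client steps.
\item Matrix-Vectors takes $O(n^{2+\epsilon})$ client steps for initialization, and then one round and $O(n^{1+\epsilon})$ client steps per vector. The client stores $O(n^2)$ ring elements in addition to its working space.
\end{itemize}
In both, the server computes exactly the products it would compute on unencrypted inputs. The inputs are computationally hidden from a malicious server, and a wrong answer is accepted with negligible probability.
\end{corollary}

The other two consequences are unconditional. A \emph{natural property} of $N$-bit objects is a set that has density at least $1/\poly(N)$ and is decided by circuits of size $\poly(N)$. It is \emph{useful against} a class if it contains no member of that class. We apply this both to truth tables, as in \cite{RR}, and to matrices, as in \cite{Raz}.

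\begin{theorem}\label{thm:natural}
For every $\epsilon\in(0,1)$ there is $\delta=\Omega(\epsilon^2)$ such that the following holds. Suppose that, for all large $n$, a natural property of matrices in $\F_2^{n\times n}$ is useful against linear circuits of size $n^{1+\epsilon}$. Then, for all large $m$, a natural property of $m$-bit functions is useful against branching programs of size $2^{\delta m}$.
\end{theorem}

\begin{theorem}\label{thm:explicit}
For every $\epsilon\in(0,1)$ there is $\delta=\Omega(\epsilon^2)$ such that the following holds. Suppose that a polynomial-time algorithm, possibly with an $\NP$ oracle, maps $1^n$ to a matrix in $\F_2^{n\times n}$ that has no linear circuit of size $n^{1+\epsilon}$, for all large $n$. Then some language in $\mathsf{E}^{\NP}$ has no branching program of size $2^{\delta m}$, for all large input lengths $m$.
\end{theorem}

Neither theorem restricts the depth of the linear circuits.

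\section{The Assumption and Performance Scaling}
\label{sec:assumption}

By a \emph{logspace PRF} we mean a PRF with security parameter $\lambda$, $\lambda^{\Omega(1)}$ input bits and one output bit, evaluated as follows. The key is first preprocessed in polynomial time. The function is then computed in space $O(\lg\lambda)$, with read-only access to the input and the preprocessed key. This includes every PRF in polynomial-time uniform $\NC^1$, since the preprocessing can write out a formula. The PRF is \emph{subexponentially secure} if, for some $\gamma>0$, adversaries of size $2^{\lambda^\gamma}$ have advantage at most $2^{-\lambda^\gamma}$.

\begin{proposition}\label{prop:sources}
Generators exist under each of the following assumptions.
\begin{enumerate}
\item A polynomially secure logspace PRF gives a $2^{\delta m}$-generator for every $\delta>0$. A subexponentially secure one gives a $\poly(m)$-generator.
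\item A polynomially secure pseudorandom generator in polynomial-time uniform $\NC^0$, stretching $\lambda$ bits to $\lambda^{1+\tau}$ bits for some $\tau>0$, gives a $2^{\delta m}$-generator for every $\delta>0$.
\item A $\poly(m)$-time sampler of fan-in-two circuits on $m$ bits, with pseudorandom truth tables and size $O(m^{2-\gamma})$ for some $\gamma>0$, gives a $2^{o(m)}$-generator.
\end{enumerate}
\end{proposition}

The proof is routine and appears in Appendix~\ref{app:sources}. In Theorem~\ref{thm:main}, a $2^{\delta m}$-generator gives overhead $n^{O(\sqrt\delta)}\lg|R|$, and a $\poly(m)$-generator gives overhead $2^{O(\sqrt{\lg n\lg\lg n})}\lg|R|$. This proves Corollary~\ref{cor:prf}. The third item gives overhead $n^{o(1)}\lg|R|$ with no restriction on depth or space, at the price of a strong security requirement.

\section{A Simple Network for Rereading One Digit}

We begin with indices $i,j\in[C]$ that consist of a single digit. We want a network with $k$ layers in which one distinguished path from $i$ to $j$ learns the pair $(i,j)$ at every layer.

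Place $i$ and $j$ at the points $ki$ and $kj$ of the interval $[kC]$. For $a,b\in[C]$ and $0\le t\le k$, let
\[
\pi_t(a,b)=(k-t)a+tb\in[kC].
\]
This is the position at time $t$ of a particle moving at constant speed from $ka$ to $kb$. For each guess $(a,b)$, layer $t$ has an edge from $\pi_{t-1}(a,b)$ to $\pi_t(a,b)$ of weight $(b-a)^2$. We record weights as powers of an indeterminate $y$, and represent this edge by the $kC\times kC$ matrix
\[
E_t(a,b)=y^{(b-a)^2}\,e_{\pi_{t-1}(a,b)}\,e_{\pi_t(a,b)}^\top .
\]

\begin{lemma}\label{lem:convex}
Let $i,j\in[C]$ and $(a_1,b_1),\dots,(a_k,b_k)\in[C]^2$. Consider the $(ki,kj)$ entry of $E_1(a_1,b_1)\cdots E_k(a_k,b_k)$. If $(a_t,b_t)=(i,j)$ for all $t$, this entry is $y^{k(j-i)^2}$. Otherwise it is either $0$ or $y^W$ with $W>k(j-i)^2$.
\end{lemma}
\begin{proof}
The entry is $0$ unless the $k$ edges form a path from $ki$ to $kj$. In that case it is $y^W$, where $W=\sum_t d_t^2$ and $d_t=b_t-a_t$. The constant guess $(i,j)$ forms such a path and has $W=k(j-i)^2$.

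Now take any path from $ki$ to $kj$. Its $t$th edge has displacement $d_t$, so $\sum_t d_t=k(j-i)$. Therefore
\[
W=k(j-i)^2+\sum_{t=1}^k\bigl(d_t-(j-i)\bigr)^2 .
\]
If $W=k(j-i)^2$, then every $d_t$ equals $j-i$, and the $t$th edge starts at $ki+(t-1)(j-i)$. By definition it starts at $\pi_{t-1}(a_t,b_t)=ka_t+(t-1)d_t$. Hence $a_t=i$ and $b_t=j$.\qed
\end{proof}

Used with $C=n$, this network saves nothing. It has $C^2$ edges per layer, and the weights of its paths range up to about $kC^2$. We will instead split each index into $D$ small digits. These two costs then stay polynomial in $C=n^{1/D}$, and each digit multiplies the number of nodes by only $k$.

\section{An Improved Network and the Trapdoored-Matrix Scheme}

The following proposition is the source of all our results.

\begin{proposition}\label{prop:shells}
Let $3\le s\le n$, let $\ell=\lceil\lg n\rceil$, and let $4\ell\le m\le4\ell+3$. There are a number $K=2^{O(\sqrt{\lg n\lg s})}$, an injective encoding $(i,j)\mapsto\enc{i,j}\in\{0,1\}^m$ of the positions of an $n\times n$ matrix, and a partition of these positions into shells $S_0,\dots,S_H$ with $H<K$, all computable in time $\poly(n)$, with the following property. For every branching program $P$ of size at most $s$ on $m$ bits, and every $0\le h\le H$, there is a matrix $M_h(P)\in R^{n\times n}$ such that:
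\begin{enumerate}
\item $M_h(P)$ is zero on $S_g$ for every $g>h$.
\item $M_h(P)_{i,j}=P(\enc{i,j})$ for every $(i,j)\in S_h$.
\item Given $P$, multiplication by $M_h(P)$ or its transpose takes $nK$ steps. It is performed by a linear circuit whose wiring does not depend on $P$.
\end{enumerate}
\end{proposition}

The proposition makes no claim about the entries on $S_g$ for $g<h$. In general these depend on the internals of $P$, and may reveal it entirely.

\subsection{Network Structure}
\label{sec:structure}

Here we define the matrices $M_h(P)$ and prove the first two properties.

\paragraph{Digits and shells.} Let
\[
\sigma=\lceil\lg s\rceil,\qquad D=\bigl\lceil\sqrt{\ell/\sigma}\bigr\rceil,\qquad c=\lceil\ell/D\rceil,\qquad C=2^c .
\]
Then $D\le\ell$ and $\ell\le cD\le\ell+D\le2\ell$. Since $C^D\ge n$, we can identify the row and column indices with vectors $i=(i_1,\dots,i_D)$ and $j=(j_1,\dots,j_D)$ in a fixed $n$-element subset of $[C]^D$. Let $\enc{i,j}$ list the binary expansions of $i_1,j_1,\dots,i_D,j_D$, followed by zeros up to length $m$. The $p$th \emph{block} of input positions holds $i_p$ and $j_p$; the padding is assigned to the last block. Define
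\[
S_h=\{(i,j):\|i-j\|_2^2=h\},\qquad 0\le h\le H=D(C-1)^2 .
\]
Some shells may be empty. Note that $H+1\le DC^2$.

\paragraph{The program as a matrix product.} Number the nodes of $P$ within $\{1,\dots,s\}$, so that the start node is $1$ and the accepting sink is $s$. For $1\le p\le D$ and $a,b\in[C]$, consider the following map on $\{1,\dots,s\}$. A node that queries a position in block $p$ moves to its successor under the assignment $(i_p,j_p)=(a,b)$. Every other element stays where it is. Let $A_p(a,b)\in R^{s\times s}$ be the $0/1$ matrix whose row $u$ has a single $1$, in the column given by the image of $u$.

A sweep through $p=1,\dots,D$ advances the computation of $P$ by at least one edge, unless it is already at a sink. So $k=s$ sweeps reach a sink, and
\begin{equation}\label{eq:program}
P(\enc{i,j})=\Bigl(\prod_{t=1}^k\prod_{p=1}^D A_p(i_p,j_p)\Bigr)_{1,s}.
\end{equation}
Products are ordered from left to right, by $t$ first and then by $p$.

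\paragraph{The layers.} The nodes of each layer are the pairs $(z,u)\in[kC]^D\times\{1,\dots,s\}$. Layer $(t,p)$ guesses the $p$th pair of digits, moves the $p$th coordinate of $z$ accordingly, and passes the guess to the program:
\[
\Lambda_{t,p}=\sum_{a,b\in[C]}I^{\otimes(p-1)}\otimes E_t(a,b)\otimes I^{\otimes(D-p)}\otimes A_p(a,b).
\]
Here $I$ is the $kC\times kC$ identity. Define a matrix $\Phi$ over $R[y]$, and then the matrices $M_h(P)$, by
\[
\Phi_{i,j}=\Bigl(\prod_{t=1}^k\prod_{p=1}^D\Lambda_{t,p}\Bigr)_{(ki,1),(kj,s)},
\qquad
M_h(P)=\text{the coefficient of }y^{kh}\text{ in }\Phi .
\]

\begin{lemma}\label{lem:leading}
For all $i,j$, we have $\Phi_{i,j}\equiv P(\enc{i,j})\,y^{k\|i-j\|^2}\pmod{y^{k\|i-j\|^2+1}}$.
\end{lemma}
\begin{proof}
Expand the product, choosing one guess $(a_{t,p},b_{t,p})$ in each layer. Kronecker products multiply factor by factor, so this choice contributes
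\[
\prod_{p=1}^D\Bigl(\prod_{t=1}^kE_t(a_{t,p},b_{t,p})\Bigr)_{ki_p,\,kj_p}
\;\cdot\;
\Bigl(\prod_{t=1}^k\prod_{p=1}^DA_p(a_{t,p},b_{t,p})\Bigr)_{1,s}
\]
to $\Phi_{i,j}$. Apply Lemma~\ref{lem:convex} to each coordinate $p$. If $(a_{t,p},b_{t,p})=(i_p,j_p)$ for all $t$ and $p$, the first factor is $y^{k\|i-j\|^2}$, and the second is $P(\enc{i,j})$ by \eqref{eq:program}. For every other choice, the first factor is zero or a strictly larger power of $y$.\qed
\end{proof}

If $\|i-j\|^2>h$, the coefficient of $y^{kh}$ in $\Phi_{i,j}$ is therefore zero. If $\|i-j\|^2=h$, it is $P(\enc{i,j})$. These are the first two properties in Proposition~\ref{prop:shells}.

\subsection{Performance}

To multiply $M_h(P)$ by $x$, place $x_j$ at node $(kj,s)$ and zero at all other nodes. Apply the $kD$ layers from right to left, working in $R[y]/(y^{kh+1})$. Then read the coefficient of $y^{kh}$ at each node $(ki,1)$. For the transpose, exchange the two ends and apply the transposed layers in the opposite order.

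Each layer is a sum of $(kC)^{D-1}C^2s^2$ terms, and each term is a matrix unit times a ring constant times a power of $y$. Only the constants depend on $P$. Multiplying by a power of $y$ shifts coefficients, so one term costs at most $2(kh+1)\le2kDC^2$ ring operations. With $k=s$, the total is at most
\[
kD\cdot(kC)^{D-1}C^2s^2\cdot2kDC^2=2D^2s^{D+3}C^3\cdot C^D .
\]
Building the matrices $A_p(a,b)$ and computing addresses increase this by at most a factor $\poly(\ell)$.

We have $C^D\le2^{\ell+D}\le2^{D+1}n$. Since $1\le\sigma\le\ell$, we also have
\[
D\sigma\le2\sqrt{\ell\sigma},\qquad \sigma\le\sqrt{\ell\sigma},\qquad c\le\sqrt{\ell\sigma}+1 .
\]
The cost is thus $n\cdot2^{O(\sqrt{\ell\sigma})}$, and $H+1\le DC^2=2^{O(\sqrt{\ell\sigma})}$. This completes the proof of Proposition~\ref{prop:shells}.

\subsection{Security Guarantees}

The scheme adds independent shell matrices. Random coefficients turn the Boolean outputs of the programs into ring elements.

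\begin{protocol}[Trapdoored-Matrix from a generator]\label{prot:tdm}

\noindent\textbf{Inputs:} A ring $R$, a dimension $n$, and an $s(m)$-generator. Apply Proposition~\ref{prop:shells} with $m=4\ell$ and $s=s(m)$, and put $\kappa=\lceil\lg|R|\rceil+\ell^2$.

\smallskip\noindent\textbf{Sampling:}
\begin{enumerate}
\item For each $0\le h\le H$ and $1\le\nu\le\kappa$, independently sample a program $P_{h,\nu}$ from the generator and a uniform $r_{h,\nu}\in R$. These form the trapdoor.
\item The matrix, which is not written out, is
\[
M=\sum_{h=0}^HX_h,\qquad X_h=\sum_{\nu=1}^\kappa r_{h,\nu}\,M_h(P_{h,\nu}).
\]
\end{enumerate}
\textbf{Multiplication by $x$:}
\begin{enumerate}
\item Compute each $M_h(P_{h,\nu})\,x$ by Proposition~\ref{prop:shells}.
\item Return the sum of these vectors, weighted by the $r_{h,\nu}$. Treat $M^\top x$ likewise.
\end{enumerate}
\end{protocol}

For a matrix $X$, let $X|_h$ agree with $X$ on $S_h$ and be zero elsewhere. Let $U_h$ be uniform on $S_h$ and zero elsewhere, and let $U_{<h}=U_0+\dots+U_{h-1}$, with independent summands. The next lemma shows that the junk is harmless.

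\begin{lemma}\label{lem:mask}
Let $X_0,\dots,X_H$ be independent random matrices such that $X_h$ is zero on $S_g$ for all $g>h$. Suppose that a circuit distinguishes $\sum_hX_h$ from uniform with advantage $\eta$. Then, for some $h$, a circuit that is larger by $n^2$ ring additions distinguishes $X_h|_h$ from $U_h$ with advantage $\eta/(H+1)$.
\end{lemma}
\begin{proof}
For $0\le h\le H+1$, let $Y_h=U_{<h}+\sum_{g\ge h}X_g$, where $U_{<h}$ is independent of the $X_g$. Then $Y_0=\sum_hX_h$ and $Y_{H+1}$ is uniform. So for some $h$ the circuit distinguishes $Y_h$ from $Y_{h+1}$ with advantage $\eta/(H+1)$.

The difference $X_h-X_h|_h$ is supported on $S_0\cup\dots\cup S_{h-1}$. For every fixed value of $X_h$, adding this difference to $U_{<h}$ leaves the distribution of $U_{<h}$ unchanged. Put $Z=U_{<h}+\sum_{g>h}X_g$. It follows that $Y_h$ is distributed as $X_h|_h+Z$, while $Y_{h+1}$ is distributed as $U_h+Z$. In both sums, $Z$ is independent of the first term. Fix the value of $Z$ that maximizes the advantage, and add it to the challenge.\qed
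\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
For large $n$ we have $s\le2^{4\ell/5}\le n$, so Proposition~\ref{prop:shells} applies. Sampling takes $O(\kappa Ks)$ steps and multiplication takes $O(\kappa K\cdot nK)$ steps. Since $\kappa=O(\ell^2\lg|R|)$, these give the stated bounds. The wiring is independent of the trapdoor by the third property.

For security, the first property and Lemma~\ref{lem:mask} reduce us to showing that $X_h|_h$ is indistinguishable from $U_h$, for any choice of $h=h(n)$. By the second property, its entry at $(i,j)\in S_h$ is
\[
\sum_{\nu=1}^\kappa r_{h,\nu}\,P_{h,\nu}(\enc{i,j}).
\]
This depends on the programs only through their truth tables. These have length $2^m=n^{\Theta(1)}$, so a hybrid argument replaces all $\kappa$ of them by uniform tables with negligible loss. Because the encoding is injective, the entries then become $g_r(x_{i,j})$, where $g_r(x)=\sum_\nu r_{h,\nu}x_\nu$ and the $x_{i,j}\in\{0,1\}^\kappa$ are independent and uniform.

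The family $g_r$ is universal. Indeed, if $x\ne x'$, then $g_r(x)-g_r(x')$ contains some $r_{h,\nu}$ with coefficient $\pm1$, and so is uniform in $R$. By the leftover hash lemma \cite{HILL}, the pair $(r,g_r(x))$ is within statistical distance $\frac12\sqrt{|R|2^{-\kappa}}\le2^{-\ell^2/2}$ of uniform. The entries are independent given $r$, so together they are within $n^22^{-\ell^2/2}$ of uniform. This is negligible.\qed
\end{proof}

\section{Secure Delegation}

We use the masking template of \cite{BN}, which adapts Beaver's triples \cite{Bea}, together with Freivalds' check \cite{Fre}. The client can compute all correction terms by itself, because it can multiply quickly by both a mask and its transpose.

\begin{protocol}[Client protocol for Matrix-Vectors]\label{prot:delegate}

\noindent\textbf{Initialization, given $A\in R^{n\times n}$:}
\begin{enumerate}
\item Sample a trapdoored matrix $A'$, and send $\hat A=A+A'$.
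\item Sample a uniform $V\in\{0,1\}^{\ell^2\times n}$, keep it secret, and store $V\hat A$.
\end{enumerate}
\textbf{Before each batch of $n$ vectors:}
\begin{enumerate}
\item Sample a fresh trapdoored matrix $B'$. Compute its columns $b_1,\dots,b_n$ and the product $\hat AB'$.
\end{enumerate}
\textbf{Multiplication by the $t$th vector $v$ of a batch:}
\begin{enumerate}
\item Send $\hat v=v+b_t$, and receive $z$, which should equal $\hat A\hat v$.
\item If $Vz\ne(V\hat A)\hat v$, abort the protocol permanently.
\item Return $z-\hat Ab_t-A'v$, reading $\hat Ab_t$ from the stored product.
\end{enumerate}
\end{protocol}

\begin{proof}[of Corollary~\ref{cor:delegation}]
Use the scheme of Corollary~\ref{cor:prf}. If $z=\hat A\hat v$, the client returns $\hat Av-A'v=Av$.

Writing out $A'$ or $B'$ takes $n$ fast multiplications, and computing $\hat AB'$ takes $n$ fast multiplications by $B'^\top$. The first batch is prepared during initialization. Each later batch is prepared during the preceding one, with one column of $B'$ and one row of $\hat AB'$ per online step. Each step therefore costs $O(n^{1+\epsilon})$. For Matrix-Matrix, the client sends $\hat A$ and all masked columns of $B$ in one message, and the server computes one matrix product.

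For privacy, a hybrid argument replaces the polynomially many masks by uniform matrices. The client's messages are then uniform and independent of its inputs. The decision to abort depends only on the transcript and $V$, so a simulator can make it as well.

Finally, the server's view is independent of $V$ until it first returns some $z\neq\hat A\hat v$. Fix a nonzero coordinate of $z-\hat A\hat v$, and fix all entries of a row of $V$ except the one in that coordinate. At most one of the two values of the remaining entry passes that row's check. The first wrong answer is therefore accepted with probability at most $2^{-\ell^2}$.\qed
\end{proof}

\section{From Linear Circuits to Branching Programs}

In this section $R=\F_2$. Given a large $m$, apply Proposition~\ref{prop:shells} with $n=2^{\lfloor m/4\rfloor}$ and $s=\lfloor2^{\delta m}\rfloor$. Call a program \emph{small} if it has size at most $s$. For small programs $P_0,\dots,P_H$, the matrix $\sum_hM_h(P_h)$ has a linear circuit of size $O(nK^2)=n^{1+O(\sqrt\delta)}$. We choose $\delta=\Omega(\epsilon^2)$ so that this size is at most $n^{1+\epsilon}$ and $s\le n$.

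Both proofs try to build such a sum from the outermost shell inward. The attempt must fail at some shell, and that shell supplies the lower bound.

\begin{proof}[of Theorem~\ref{thm:explicit}]
We compute the truth table of the language at length $m$ in time $2^{O(m)}$ with an $\NP$ oracle. Let $Q$ be the hard $n\times n$ matrix, and set $G=Q$. For $h=H,H-1,\dots,0$, do the following.

Let $f$ be the $m$-bit function with $f(\enc{i,j})=G_{i,j}$ for $(i,j)\in S_h$, and $f=0$ elsewhere. Ask the oracle whether a small program computes $f$. If none does, output $f$ and stop. Otherwise, use the oracle to find the lexicographically first such program $P_h$, and replace $G$ by $G-M_h(P_h)$.

By Proposition~\ref{prop:shells}, this update makes $G$ zero on $S_h$ and does not change it on the outer shells. If the algorithm never stopped, $G$ would end at zero and we would have $Q=\sum_hM_h(P_h)$. This contradicts the hardness of $Q$. So the algorithm outputs a function with no small program.\qed
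\end{proof}

\begin{proof}[of Theorem~\ref{thm:natural}]
Let $\mathcal N$ be the given property and $\mu\ge1/\poly(n)$ its density. Put $\eta=\mu/(2H+2)$. For a matrix $G$ and $0\le h\le H+1$, define
\[
\rho_h(G)=\Pr[G+U_{<h}\in\mathcal N].
\]
Then $\rho_{H+1}(G)=\mu$, and $\rho_0(G)$ indicates whether $G\in\mathcal N$. For an $m$-bit function $f$, let $f|_h$ be the matrix with entries $f(\enc{i,j})$ on $S_h$ and zeros elsewhere. Define $q_{h,G}(f)=\rho_h(G+f|_h)$. We need two facts.
\begin{itemize}
\item For uniform $f$, the mean of $q_{h,G}(f)$ is $\rho_{h+1}(G)$.
\item If a small program $P$ computes $f$, then $q_{h,G}(f)=\rho_h(G+M_h(P))$. This holds because $U_{<h}$ absorbs $M_h(P)-f|_h$, as in Lemma~\ref{lem:mask}.
\end{itemize}

Start from $G=0$. For $h=H,\dots,0$, look for a small program $P$ with $\rho_h(G+M_h(P))\ge\rho_{h+1}(G)-\eta$, and add $M_h(P)$ to $G$. If every step succeeded, the final $G$ would satisfy $\rho_0(G)\ge\mu/2>0$. It would then lie in $\mathcal N$ and have a linear circuit of size $n^{1+\epsilon}$, which is impossible.

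So some step fails. Fix its $h$ and $G$, and write $q=q_{h,G}$ and $\rho=\rho_{h+1}(G)\ge\mu/2$. Every $f$ with a small program has $q(f)<\rho-\eta$. On the other hand, $q$ takes values in $[0,1]$ and has mean $\rho$. Hence $q(f)\ge\rho-\eta/2$ for at least an $\eta/2$ fraction of all $f$.

By Hoeffding's inequality and a union bound over the $2^{2^m}$ functions, some fixed list of $O(2^m/\eta^2)$ samples of $U_{<h}$ estimates $q(f)$ to within $\eta/8$ for every $f$. Hardwire this list and $G$, and accept $f$ when the estimate is at least $\rho-3\eta/4$. This circuit has size $2^{O(m)}$. It accepts at least an $\eta/2=2^{-O(m)}$ fraction of all functions, and it rejects every function with a small program.\qed
\end{proof}

\section{Conclusion and Further Questions}

Trapdoored matrices, and the delegation protocols built from them, follow from any logspace PRF. For the same reason, polynomially superlinear lower bounds for linear circuits face the classical natural proofs barrier for formulas and branching programs.

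Three questions remain. The first is whether arbitrary one-way functions suffice. Each entry of the matrix of a linear circuit is a sum over paths, so some form of pseudorandomness for algebraic branching programs seems hard to avoid. The second is whether a generic assumption can give cost $\tilde O(n)$, as conjectured in \cite{BN} without reference to any particular assumption. Our overhead has the same form as the loss in Behrend's construction, so this will probably need a different network. The third is whether a generic assumption can support Matrix-Vectors with an almost-linear client that does not store the masked matrix.

\appendix

\section{Proof of Proposition~\ref{prop:sources}}
\label{app:sources}

Suppose that an algorithm has read-only access to an $m$-bit input and to a fixed table. Suppose also that it uses $W\ge\lg m$ bits of space, counting its pointers into both. After adding a step counter, its configuration graph is a branching program of size $2^{O(W)}$. This program can be built from the table in time $2^{O(W)}$.

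\paragraph{Logspace PRFs.} Sample and preprocess a key, and fix all but $m$ input bits to zero. The resulting program is built in time $\lambda^{a}$, for a constant $a$ that depends only on the PRF. Take $\lambda=\lfloor2^{\delta m/a}\rfloor$. The whole truth table can then be read with $\poly(\lambda)$ queries, and any $2^{O(m)}$-size distinguisher has size $\poly(\lambda)$. So the table is pseudorandom. Under subexponential security, take $\lambda=\poly(m)$ large enough that $\lambda^\gamma\ge m^2$ and that the PRF has at least $m$ input bits.

\paragraph{Local generators.} This is the tree construction of \cite{GGM} with large arity and constant depth; see \cite{AR} for related constructions. Composing the given generator with itself a constant number of times yields $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda^2}$ of constant locality $d$. Split its output into blocks $G_0,\dots,G_{\lambda-1}$ of $\lambda$ bits each.

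Fix a constant $t$ and take $\lambda=2^{\lceil m/t\rceil}$. Pad the input with zeros and view it as $(u_1,\dots,u_t)\in[\lambda]^t$. For a uniform seed $x$, output the first bit of $G_{u_t}(\cdots G_{u_1}(x))$. The tree has $\poly(\lambda)$ nodes, so a hybrid argument shows that the truth table is pseudorandom.

The output bit is computed by a dependency tree of depth $t$ and arity at most $d$, which has a constant number of vertices. Each vertex is a bit of some intermediate seed. Its position in that seed can be recomputed from its path to the root by following one pointer through $u_t,u_{t-1},\dots$, with the seed $x$ and the description of $G$ as the table. We can thus evaluate the tree from the leaves upward while storing one bit per vertex. The space is $O(\lg\lambda)+O_t(1)$, where the first constant does not depend on $t$. The program has size $O_t(\lambda^{O(1)})=2^{O(m/t)}$ and is built within the same bound. Taking $t$ large gives the claim.

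\paragraph{Subquadratic circuits.} Williams \cite{Wil} showed that a bounded fan-in circuit of size $S$ can be evaluated on any input in space $\sqrt S\cdot\poly(\lg S)$. Take the sampled circuit as the table. For $S=O(m^{2-\gamma})$, the space is $o(m)$, so the program has size $2^{o(m)}$ and is built in time $2^{o(m)}$.\qed

\end{document}
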